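# Limits of Adaptive Tubal-Sampling for RF Fingerprints with Few Audible Access Points

Claude

*Autonomous unpublished manuscript*

**Abstract**—A site survey for indoor localization samples tubes (fingerprints) of an $N_1\times N_2\times N_3$ tensor. We ask how many tubes an adaptive survey needs when the tensor is close, tube by tube, to one of tubal-rank $r$ whose Fourier slices have $\mu$-incoherent column spaces. Nothing is assumed about the row spaces. With probability $1-\rho$, two passes and $O(rN_1/\beta+\mu rN_2\log(2r/\beta\rho))$ tubes stably recover *every* fingerprint on all but a fraction $\beta$ of its frequencies. If at most $s$ access points are audible at each location, taking $\beta$ of order $1/s$ stably recovers every fingerprint in full. We also prove lower bounds against all adaptive schemes, for $4\le\mu\le N_1/r$ and small $\rho$. Unless it exceeds a full survey, the first budget is order-optimal for $1/N_3\le\beta\le1/4$, and the second when $N_3$ is a power of two. For prime $N_3$, the cost of noiseless recovery jumps when about half of the access points become audible. For very large prime $N_3$ and large enough $\Lambda$, allowing worst-case noise to be amplified by $\Lambda$ replaces $s$ by $\Theta(1+s/\log\Lambda)$.

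**Index Terms**—RF fingerprint, adaptive sampling, tubal-sampling, lower bounds, uncertainty principle.

## I. Introduction

Fingerprint-based localization needs a database of received signal strength (RSS) vectors, and each measured vector costs a visit to a reference point. Liu, Aeron, Aggarwal, Wang and Wu [1] model this database as a tensor of low tubal-rank [2]. They propose a two-pass survey with budget $O(Nr\log^2N)$, where $N=\max(N_1,N_2)$, and compare it with the $Nr$ tubes suggested by counting parameters. Its main attraction is that only the column spaces need to be incoherent.

The budget also contains a parameter $\xi_0$. The proof in [1, Appendix A] uses $\sum_j\max_k|\breve{\mathcal V}^\top(i,j,k)|^2\le\xi_0$, which asks different frequencies to agree about which columns are informative. Without this agreement, counting parameters gives the wrong answer.

Related guarantees fall into three groups. Random and cross-concentrated sampling [3], [4] assume incoherence on both sides. Adaptive matrix completion [5], [6] removes row incoherence, but serves a single matrix. Selection methods serve several known matrices at once, with bounds that depend on frequency-alignment constants [7] or on a sum of maximal leverage scores [8]. Both quantities play the role of $\xi_0$.

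We show that no such agreement is needed if each fingerprint may lose its own small set of frequencies. The loss can be repaired using a feature of the model in [1] that its analysis does not use: an undetected access point is recorded at the noise floor. Measured from that floor, fingerprints in a large building are sparse.

### A. Summary of Contributions

All results assume column incoherence at every frequency. The lower bounds also assume $4\le\mu\le N_1/r$ and failure probability at most $1/8$.

- **Slice selection.** For any number of matrices of rank $r$, some $O(r/\beta)$ common columns represent each column, with bounded coefficients, in all but a fraction $\beta$ of the matrices (Theorem 1). They can be found in expected polynomial time. Up to constants, the case $r=1$ is the undominated-committee theorem of social choice [9], [10]. For one matrix, sharper bounds are known through volumetric spanners [11]. To our knowledge the joint statement is new.
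- **Recovery.** We obtain a guarantee for every fingerprint, with no $\xi_0$, no condition number and no $\log N$ factor (Theorem 2). For $s$-sparse fingerprints, $O(rs)$ lateral slices suffice in the second pass (Theorem 3).
- **Lower bounds.** Theorem 4 applies to arbitrary adaptive schemes. It matches the upper bounds in the regimes of Corollary 1. In particular, the cost of exact recovery depends on the divisors of $N_3$. With polynomial amplification of worst-case noise, no value of $N_3$ saves more than a logarithmic factor.

Section II gives the model and Section III a noiseless baseline. Section IV describes the scheme. Sections V and VI state the upper and lower bounds, and Section VII concludes. Proofs are in the Appendix.

## II. System Model and Problem Statement

Tubes are indexed by $\mathbb Z_{N_3}$. We write $\breve f(k)=\sum_af(a)e^{-2\pi\mathrm iak/N_3}$ and $\operatorname{avg}_k=N_3^{-1}\sum_k$. Then
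$$\operatorname{avg}_k|\breve f(k)|^2=\|f\|_2^2,\qquad |\breve f(k)|\le\|f\|_1,\qquad \|f\|_\infty\le\operatorname{avg}_k|\breve f(k)|.\tag{1}$$
The tensor $\breve{\mathcal T}$ is obtained by transforming every tube of $\mathcal T$. The tubal-rank is the largest rank of a slice $\breve{\mathcal T}(:,:,k)$. Let $D(x)$ be the largest divisor of $N_3$ that is at most $x$. The letters $C,c$ denote positive absolute constants, and a *list* may contain repetitions.

### A. System Model

**Definition 1.** A real tensor $\mathcal L$ belongs to $\mathbb L(r,\mu)$ if, for every $k$, the columns of $\breve{\mathcal L}(:,:,k)$ lie in the range of a matrix $U_k\in\mathbb C^{N_1\times r}$ with orthonormal columns and $\max_i\|U_k(i,:)\|_2^2\le\mu r/N_1$.

This is tubal-rank at most $r$ together with the tensor-column incoherence of [1].

**Definition 2.** A real tensor $\mathcal T$ belongs to $\mathbb T(r,\mu,\eta)$ if some $\mathcal L\in\mathbb L(r,\mu)$ satisfies $\|\mathcal T(i,j,:)-\mathcal L(i,j,:)\|_2\le\eta$ for all $i,j$. For $1\le s\le N_3$, it belongs to $\mathbb T_s(r,\mu,\eta)$ if, in addition, every tube of $\mathcal T$ has at most $s$ nonzero entries.

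The parameter $\eta$ covers both noise and model error, in the worst-case sense. For example, suppose that the tubes of $\mathcal L$ are $s$-sparse and each entry is measured with error at most $\sigma$. Keeping the $s$ entries of largest magnitude in each tube gives a member of $\mathbb T_s(r,\mu,2\sqrt{2s}\,\sigma)$. Subtracting the noise floor affects only the frequency $k=0$.

Sparsity and low tubal-rank occur together naturally. Number a grid of access points as $p+Pq$, and suppose that $\mathcal T(i,j,p+Pq)=\sum_{l\le r}u_l(i,p)v_l(j,q)$. Every Fourier slice then has rank at most $r$, and short-range profiles $u_l,v_l$ give sparse tubes.

### B. Problem Statement

A scheme with budget $M$ knows the parameters and reads at most $M$ tubes of $\mathcal T$. It may be randomized and fully adaptive. For each tensor in the class, it must achieve one of the following goals with probability at least $1-\rho$.

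- **$(\beta,\Delta)$-spectral recovery.** Output $\mathcal Z$ such that, for every $(i,j)$, the inequality $|\mathcal Z(i,j,k)-\breve{\mathcal T}(i,j,k)|\le\Delta$ fails for at most $\beta N_3$ values of $k$.
- **$\Delta$-fingerprint recovery.** Output $\hat{\mathcal T}$ with $\|\hat{\mathcal T}(i,j,:)-\mathcal T(i,j,:)\|_2\le\Delta$ for every $(i,j)$.

## III. Greedy Selection Approach

Suppose that column $j$ is represented at frequency $k$ by a vector $y_{kj}$, and that for each $k$ these vectors span at most $r$ dimensions. Start with an empty list $\Pi$. Add $j$ whenever $y_{kj}\notin\operatorname{span}\{y_{kp}:p\in\Pi\}$ for more than $\beta N_3$ frequencies. Each addition raises the sum of the dimensions of these spans by more than $\beta N_3$. The process therefore stops with $|\Pi|\le r/\beta$.

This rule does not control the coefficients, so it can amplify noise without bound. The difficulty is already present for $r=1$. Each frequency ranks the columns by magnitude. If the magnitudes are widely separated, bounded coefficients require a committee $\Pi$ such that no column is ranked above all of $\Pi$ by more than a fraction $\beta$ of the frequencies. Majority preferences can be cyclic, so local improvement need not terminate.

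Jiang, Munagala and Wang [9] construct such committees by repeatedly rounding a lottery. We follow that plan. Their rounding uses a total order on committees. In higher rank a committee determines an ellipsoid, and ellipsoids are only partially ordered. Our recursion therefore tracks the dimension that remains uncovered.

## IV. Proposed Adaptive Sampling Approach

### A. Selection of Lateral Slices

A *state* consists of vectors $y_{kj}\in\mathbb C^m$ and matrices $P_k\succ0$. Write $\|z\|_P^2=z^*P^{-1}z$ and $\phi(x)=x/(1+x)$. For a list $\Pi$, set
$$G_k(\Pi)=\sum_{p\in\Pi}y_{kp}y_{kp}^*,\qquad h_{kj}(\Pi)=\phi\big(\|y_{kj}\|^2_{P_k+G_k(\Pi)}\big),\qquad \bar h_j=\operatorname{avg}_kh_{kj}.$$

**Algorithm 1 (slice selection).** The inputs are the vectors $y_{kj}$, the rank $r$, and $\eta>0$, $\beta\in(0,1)$. Put
$$\tau_l=2^{-l}\beta/41,\qquad d_l=80^{-l}r,\qquad \lambda=\eta^2/\tau_0,\qquad R_l=\lceil14\log(2N_2)/\tau_l\rceil.$$
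Let $L$ be the least integer with $d_L\le\tau_0$. Start with $P_k=\lambda I$. For $l=0,\dots,L-1$:

1. Start with the uniform distribution $w$ on the columns and repeat the following $R_l$ times. Draw lists $\Pi'$ of $\lceil d_l/\tau_l\rceil$ independent samples from $w$ until $\sum_jw_j\bar h_j(\Pi')\le4\tau_l$. Record that list, multiply each $w_j$ by $1+\bar h_j(\Pi')/10$, and renormalize.
2. Let the lottery $\mathcal W$ be uniform on the recorded lists. Let $\Pi_l$ be the concatenation of $t_l=15360\cdot2^l$ independent draws from $\mathcal W$.
3. Mark each pair $(k,j)$ with $\mathbb E_{\mathcal W}h_{kj}>1/4$. Replace $P_k$ by $80(P_k+G_k(\Pi_l))$, and then replace the marked vectors by zero.

Let $\Pi$ be the concatenation of the $\Pi_l$. Restart if more than $8\sum_lR_l$ trial lists are drawn in step 1, or if $\Pi$ fails the conclusion of Theorem 1. Otherwise output $\Pi$.

### B. Tensor Recovery with Two Passes

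**Algorithm 2.**

*1) First pass.* Draw $m=\lceil8\mu r\log(3r/\beta\rho)\rceil$ independent uniform rows $i_1,\dots,i_m$ and read them completely. Set $y_{kj}=m^{-1/2}(\breve{\mathcal T}(i_a,j,k))_{a\le m}$.

*2) Second pass.* Run Algorithm 1 with $\beta/3$ in place of $\beta$. If $\eta=0$, use the rule of Section III with $\beta/3$ instead. Read the columns in $\Pi$ completely.

*3) Estimation.* For each $(k,j)$, let $x$ minimize $\lambda\|x\|_2^2+\|y_{kj}-\sum_{p\in\Pi}x_py_{kp}\|_2^2$, using the original vectors, with $\lambda=0$ if $\eta=0$. Output
$$\mathcal Z(i,j,k)=\sum_{p\in\Pi}x_p\breve{\mathcal T}(i,p,k).$$

For sparse fingerprints, finish with the convex program
$$\hat{\mathcal T}(i,j,:)\in\arg\min_g\ \|g\|_1+4s\operatorname{avg}_k|\mathcal Z(i,j,k)-\breve g(k)|.\tag{2}$$

## V. Performance Bounds

Call a state *$(d,\tau)$-thin* if there are subspaces $V_k$ with $\operatorname{avg}_k\dim V_k\le d$ and
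$$\operatorname{avg}_k\min_{v\in V_k}\|y_{kj}-v\|_{P_k}^2\le\tau\quad\text{for every }j.$$

**STEP 1** – In a thin state, the lottery serves every column well on average.

**Lemma 1.** *If round $l$ starts in a $(d_l,\tau_l)$-thin state, each trial in step 1 succeeds with probability at least $1/2$, and $\mathbb E_{\mathcal W}\bar h_j\le5\tau_l$ for every $j$.*

**STEP 2** – Rounding the lottery reduces the uncovered dimension.

**Lemma 2.** *Under the same hypothesis, round $l$ marks at most $20\tau_lN_3$ pairs for each $j$. With probability at least $1-2^{-l-2}$, it ends in a $(d_{l+1},\tau_{l+1})$-thin state.*

**Theorem 1 (slice selection).** *Let $\eta>0$ and $\beta\in(0,1)$. Suppose that subspaces $V_k$ of dimension at most $r$ satisfy $\operatorname{avg}_k\operatorname{dist}(y_{kj},V_k)^2\le\eta^2$ for every $j$. In an expected number of arithmetic operations polynomial in the input size, $r$ and $1/\beta$, Algorithm 1 returns a list with $|\Pi|\le Cr/\beta$ and the following property. For every $j$, the original vectors satisfy*
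$$\min_x\Big\{\|x\|_2^2+\lambda^{-1}\big\|y_{kj}-\textstyle\sum_{p\in\Pi}x_py_{kp}\big\|_2^2\Big\}\le3280\,r/\beta\tag{3}$$
*for all but at most $\beta N_3$ values of $k$.*

**STEP 3** – Incoherence transfers these representations from the sampled rows to all rows.

**Theorem 2 (spectral recovery).** *Let $\beta,\rho\in(0,1)$ and $\eta\ge0$. On $\mathbb T(r,\mu,\eta)$, Algorithm 2 achieves $(\beta,\Delta)$-spectral recovery with*
$$\Delta=C\sqrt\mu\,(r/\beta)^{3/2}\eta,\qquad M\le C\Big(\frac{rN_1}\beta+\mu rN_2\log\frac{2r}{\beta\rho}\Big).$$

**STEP 4** – An uncertainty principle corrects the remaining frequencies.

**Theorem 3 (sparse fingerprints).** *On $\mathbb T_s(r,\mu,\eta)$, two passes achieve $\Delta$-fingerprint recovery with $M\le C(\kappa rN_1+\mu rN_2\log(2r\kappa/\rho))$ in each of the following cases.*

*(a) For every $N_3$: $\kappa=s$ and $\Delta=C\sqrt\mu\,r^{3/2}s^2\eta$.*

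*(b) For $\eta=0$ and $\epsilon\in(0,1]$: $\kappa=D((2+\epsilon)s)/\epsilon$ and $\Delta=0$.*

*(c) For prime $N_3>(64s)^{2s}$ and $\Lambda\ge C\mu(rs)^3$: $\kappa=1+s/\log\Lambda$ and $\Delta=\Lambda\eta$.*

Part (a) uses the decoder (2). The decoders for (b) and (c) use exhaustive search.

## VI. Lower Bounds

Define
$$\mathcal M(\kappa)=\min\{N_1N_2,\ \kappa rN_1+\mu rN_2\log(1/\rho)\}.$$

**Theorem 4.** *Let $4\le\mu\le N_1/r$ and $\rho\le1/8$. Every adaptive scheme needs $M\ge c\,\mathcal M(\kappa)$ for each of the following tasks.*

*(a) $(\beta,\Delta)$-spectral recovery on $\mathbb T(r,\mu,0)$, with $1/N_3\le\beta\le1/4$ and any finite $\Delta$. Here $\kappa=1/\beta$.*

*(b) $\Delta$-fingerprint recovery on $\mathbb T_s(r,\mu,0)$, with any finite $\Delta$. Here $\kappa=\max\{1,\epsilon D((2-\epsilon)s)\}$ for any $\epsilon\in(0,1]$.*

*(c) $\Lambda\eta$-fingerprint recovery on $\mathbb T_s(r,\mu,\eta)$, with $\eta>0$, $\Lambda\ge1$ and any $N_3$. Here $\kappa=1+s/\log(2\Lambda)$.*

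The classes grow with $\eta$, and a full survey always succeeds. Comparing Theorems 2–4 therefore gives the following.

**Corollary 1.** *Let $4\le\mu\le N_1/r$. Assume $\rho\le\beta/(2r)$ in the first row below and $\rho\le1/(8rs)$ in the others, which concern $\mathbb T_s$. The optimal adaptive budget is $\Theta(\mathcal M(\kappa))$, and two passes attain it.*

| Task | Regime | $\kappa$ |
|---|---|---|
| Spectral, $\Delta$ as in Theorem 2 | $1/N_3\le\beta\le1/4$ | $1/\beta$ |
| Fingerprint, $\Delta$ as in Theorem 3(a) | $N_3$ a power of two | $s$ |
| Exact, $\eta=0$ | $N_3$ prime, $s\le0.49N_3$ | $1$ |
| Exact, $\eta=0$ | $N_3$ prime, $s\ge0.51N_3$ | $N_3$ |
| Fingerprint, $\Delta=\Lambda\eta>0$ | $N_3>(64s)^{2s}$ prime, $\Lambda\ge C\mu(rs)^3$ | $1+s/\log\Lambda$ |

For arbitrary $N_3$ and $\eta>0$, under the same conditions on $\mu$ and $\rho$, Theorem 4(c) shows that the budget in Theorem 3(a) is optimal for its accuracy within a factor $O(\log(\mu rs))$.

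**Remark 1.** The lower bound also applies to the error criterion of [1, Theorem 3], which without noise is $\|\hat{\mathcal T}-\mathcal T\|_F^2\le c_1\|\mathcal T\|_F^2/(N_1N_2N_3)$. Let $3\le d\le s$ divide $N_3$, and take $f_b=g_b$ in the construction for Theorem 4(b). All $g_b$ have the same norm. The permitted Frobenius error is at most $\sqrt{c_1/N_3}\,\|g_1\|_2$, while the tensors to be distinguished are $\|g_1\|_2/4$ apart. For $N_3>64c_1$, this criterion needs $\Omega(N_1\min\{N_2,rd\})$ tubes. Thus the maximum over $k$ in the condition on $\xi_0$, which appears in the proof in [1] but not in the theorem statement, cannot be dropped.

## VII. Conclusions

Under column incoherence alone, the number of lateral slices that a survey needs is governed by the fraction of frequencies that a fingerprint can afford to lose. For sparse fingerprints, an uncertainty principle sets that fraction.

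The results are worst-case order bounds over real, possibly signed, tensors. The constants are large, and we do not claim that the noise amplification is optimal. The exact order remains open when $2s$ is close to a divisor of $N_3$, as does the sharp dependence on $\Lambda$ for primes of moderate size.

## Appendix

### A. Proof of Lemma 1

We combine a leave-one-out argument, as in [9], [12], with multiplicative weights [13]. Drop the index $l$ and put $n=\lceil d/\tau\rceil$. Every list $\Pi$ satisfies
$$\operatorname{avg}_k\operatorname{tr}\big[G_k(\Pi)(P_k+G_k(\Pi))^{-1}\big]\le d+|\Pi|\tau.\tag{4}$$
To see this, change coordinates so that $P_k=I$. The matrix in the trace becomes $\phi(G_k)$, which is at most both $I$ and $G_k$ in the semidefinite order. Use the first bound for its trace over $V_k$ and the second for its trace over $V_k^\perp$.

Draw $p_0,\dots,p_n$ independently from any distribution $w$. By the Sherman–Morrison formula,
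$$h_{kp_0}(p_1,\dots,p_n)=y_{kp_0}^*\big(P_k+G_k(p_0,\dots,p_n)\big)^{-1}y_{kp_0}.$$
Exchangeability and (4) give $\mathbb E\,\bar h_{p_0}(p_1,\dots,p_n)\le d/(n+1)+\tau\le2\tau$. Markov's inequality proves the first claim.

Now follow the unnormalized weights, each starting at $1$. After $R$ updates their sum is at most $N_2e^{0.4\tau R}$. Since $\log(1+x)\ge0.95x$ on $[0,0.1]$, weight $j$ is at least $\exp(0.095R\,\mathbb E_{\mathcal W}\bar h_j)$. Hence
$$\mathbb E_{\mathcal W}\bar h_j\le(0.4\tau+\tau/14)/0.095\le5\tau.\qquad\blacksquare$$

### B. Proof of Lemma 2

The number of marked pairs follows from Lemma 1 and Markov's inequality. Drop the index $l$. Since $l<L$, we have $\tau\le d$, so $n\tau\le2d$.

Fix $k$. Write $P=P_k$, and let $G$ be the random matrix $G_k(\Pi')$ for $\Pi'\sim\mathcal W$. We define a typical ellipsoid of the lottery by a fixed-point equation modeled on robust scatter estimators [14]. The map
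$$S\mapsto P+2\,\mathbb E\big[S^{1/2}\phi(S^{-1/2}GS^{-1/2})S^{1/2}\big]$$
is continuous. The bracket lies between $0$ and $G$, so the map preserves the compact convex set $\{P\preceq S\preceq P+2\mathbb EG\}$. By Brouwer's theorem it has a fixed point $S$. This matrix is used only in the analysis.

Apply the change of coordinates $y\mapsto S^{-1/2}y$, $P\mapsto S^{-1/2}PS^{-1/2}$. It preserves the $h_{kj}$, the norms $\|\cdot\|_P$ and the trace in (4). With $X=\phi(G)$, we now have
$$I=P+2\mathbb EX,\qquad P\preceq I,\qquad\mathbb EX\preceq I/2.$$

*Unmarked vectors are short.* Let $y=y_{kj}\ne0$ and $q=\|y\|_2^2$. The variable
$$\zeta=y^*(I+G)^{-1}y/q=1-y^*Xy/q$$
lies in $[0,1]$ and has mean at least $1/2$. By $P\preceq I$ and concavity, $h_{kj}\ge\phi(q\zeta)\ge\zeta\phi(q)$. Thus $\phi(q)\le2\mathbb Eh_{kj}$. For an unmarked pair this gives $q\le1$, and so
$$q\le2\phi(q)\le4\mathbb Eh_{kj}.\tag{5}$$

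*Few directions remain uncovered.* Let $X_1,\dots,X_t$ correspond to the lists drawn in step 2. Put $H=P+\frac2t\sum_aX_a$, so that $\mathbb EH=I$. Let $V_k'$ be spanned by the eigenvectors of $H$ with eigenvalue below $1/2$. Then
$$\mathbb E\dim V_k'\le4\,\mathbb E\|H-I\|_F^2\le\frac{16}t\,\mathbb E\operatorname{tr}X^2\le\frac{16}t\,\mathbb E\operatorname{tr}[G(P+G)^{-1}].$$
The last step uses $X^2\preceq X$ and $P\preceq I$. By (4), $\mathbb E\operatorname{avg}_k\dim V_k'\le48d/t$. The average dimension therefore exceeds $d/80$ with probability at most $3840/t=2^{-l-2}$.

*The other directions are covered.* Since $t\ge2$ and $X\preceq G$, the updated matrix satisfies $P'\succeq80H\succ0$. Let $z$ be the component of an unmarked $y$ orthogonal to $V_k'$. By (5),
$$\|z\|_{P'}^2\le z^*H^{-1}z/80\le q/40\le\mathbb Eh_{kj}/10.$$
Marked vectors become zero. Averaging over $k$ and using Lemma 1 gives the bound $\tau/2$. $\blacksquare$

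### C. Proof of Theorem 1

The initial state is $(r,\tau_0)$-thin. Consider a run with no limit on trials, stopped at the first state that is not thin with the prescribed parameters. By Lemma 2, all states are thin with probability at least $1/2$. The length of the list is at most
$$\sum_{l<L}2t_ld_l/\tau_l\le C(r/\beta)\sum_l(4/80)^l\le Cr/\beta.$$

Suppose that the final state is thin, with subspaces $V_k$, and fix $j$. Exclude three sets of frequencies:

- those for which $(k,j)$ was marked, a fraction at most $20\sum_{l<L}\tau_l=40(\tau_0-\tau_L)$;
- those with $V_k\ne\{0\}$, a fraction at most $d_L\le\tau_0$;
- those for which the final $P_k$-distance from $y_{kj}$ to $V_k$ exceeds $1$, a fraction at most $\tau_L$.

The total is at most $41\tau_0=\beta$. At every other frequency the vector is unchanged and $\|y_{kj}\|_{P_k}\le1$.

Let $Y$ have the original vectors $y_{kp}$, $p\in\Pi$, as its columns. Induction on the rounds gives $P_k\preceq80^L(\lambda I+YY^*)$. Hence
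$$y_{kj}^*(\lambda I+YY^*)^{-1}y_{kj}\le80^L\le80r/\tau_0=3280r/\beta.$$
The left side equals the minimum in (3), which is attained at $x=Y^*(\lambda I+YY^*)^{-1}y_{kj}$.

By Lemma 1, the stopped run makes at most $2\sum_lR_l$ trials in expectation. It exceeds the trial limit with probability at most $1/4$. Each actual run therefore succeeds with probability at least $1/4$. A run, including the check of (3), takes polynomially many operations. $\blacksquare$

### D. Proof of Theorem 2

We use the matrix Chernoff bound [15]. If independent positive semidefinite $r\times r$ matrices have norms at most $R$ and their sum has mean $I$, then the sum is at least $I/2$ except with probability at most $re^{-1/(8R)}$.

Call $k$ *good* if $\frac{N_1}m\sum_aU_k(i_a,:)^*U_k(i_a,:)\succeq I/2$. Taking $R=\mu r/m$, each $k$ fails to be good with probability at most $\beta\rho/3$. By Markov's inequality, with probability at least $1-\rho$ all but $\beta N_3/3$ frequencies are good. Assume this event.

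Write $\|z\|_{\rm row}^2=m^{-1}\sum_a|z(i_a)|^2$. For good $k$ and $z=U_k\alpha$,
$$|z(i)|^2\le\frac{\mu r}{N_1}\|\alpha\|_2^2\le2\mu r\|z\|_{\rm row}^2\quad\text{for every }i.\tag{6}$$
If $\eta=0$, (6) shows that an exact representation on the sampled rows holds on all rows. The theorem then follows from Section III.

Let $\eta>0$. Write $T_k=L_k+E_k$ for the Fourier slices of $\mathcal T$, $\mathcal L$ and their difference. By (1), $\operatorname{avg}_k|E_k(i,j)|^2\le\eta^2$ for all $i,j$. Thus Theorem 1 applies, with $V_k$ the restriction of the range of $U_k$ to the sampled rows. The budget is at most $mN_2+|\Pi|N_1$, as claimed.

Fix $(i,j)$ and let $\Pi^+$ be $\Pi$ with $j$ appended. Put
$$\nu_k=\sum_{p\in\Pi^+}\big(\|E_k(:,p)\|_{\rm row}^2+|E_k(i,p)|^2\big).$$
Its average is at most $2|\Pi^+|\eta^2$. So $\nu_k\le6|\Pi^+|\eta^2/\beta\le Cr\eta^2/\beta^2$ outside a fraction $\beta/3$ of the frequencies.

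Consequently, for all but $\beta N_3$ values of $k$, this bound holds, $k$ is good, and (3) holds with right side $Q=9840r/\beta$. Fix such a $k$ and its minimizer $x$. For a matrix $A$, define $\mathcal R(A)=A(:,j)-\sum_{p\in\Pi}x_pA(:,p)$. By (3) and Cauchy–Schwarz,
$$\|\mathcal R(T_k)\|_{\rm row}^2\le\lambda Q,\qquad\|\mathcal R(E_k)\|_{\rm row}^2+|\mathcal R(E_k)(i)|^2\le(1+Q)\nu_k.$$
Apply (6) to $\mathcal R(L_k)=\mathcal R(T_k)-\mathcal R(E_k)$. Since $\lambda=123\eta^2/\beta$, the estimation error is
$$|\mathcal R(T_k)(i)|\le\sqrt{2\mu r\lambda Q}+(1+\sqrt{2\mu r})\sqrt{(1+Q)\nu_k}\le C\sqrt\mu\,(r/\beta)^{3/2}\eta.\qquad\blacksquare$$

### E. Proof of Theorem 3

Run Algorithm 2 with the value of $\beta$ given below, and assume that it succeeds with accuracy $\Delta_0$. Fix a tube $f$ of $\mathcal T$ and its spectral estimate $z$. Then $|z-\breve f|\le\Delta_0$ outside a set $\Sigma$ with $|\Sigma|\le\beta N_3$. Let $\hat f$ be the decoded tube and $v=\hat f-f$.

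*(a)* Take $\beta=1/(16s)$. The argument is of the type used in [16]. Put $\gamma=\operatorname{avg}_k|\breve v(k)|$. Since $f$ is $s$-sparse, (1) gives
$$\|\hat f\|_1-\|f\|_1\ge\|v\|_1-2s\gamma.$$
On passing from $f$ to $\hat f$, the residual at $k$ changes by at least $|\breve v(k)|-2\Delta_0$ outside $\Sigma$, and by at least $-|\breve v(k)|$ on $\Sigma$. By (1), its average changes by at least $\gamma-2\beta\|v\|_1-2\Delta_0$. Optimality in (2) yields
$$\tfrac12\|v\|_1+2s\gamma\le8s\Delta_0.$$
Therefore $\|v\|_2^2\le\|v\|_1\gamma\le64s\Delta_0^2$, which is the claim.

*(b)* We use Meshulam's inequality [17], which extends Tao's [18]. Suppose that $v\neq0$ has support size $n$, and let $d_1\le n\le d_2$ be the nearest divisors of $N_3$. Then
$$|\operatorname{supp}\breve v|\ge\frac{N_3}{d_1d_2}(d_1+d_2-n).$$
Let $n\le2s$ and $D=D((2+\epsilon)s)$. If $d_2\le(2+\epsilon)s$, the right side is at least $N_3/d_2\ge N_3/D$. Otherwise $(d_2-n)/d_2\ge\epsilon/3$ and $d_1\le D$, so it is at least $\epsilon N_3/(3D)$.

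Take $\beta=\epsilon/(7D)$. Output any $s$-sparse $\hat f$ whose transform agrees with $z$ at all but $\beta N_3$ frequencies. The true tube qualifies. Then $|\operatorname{supp}\breve v|\le2\beta N_3<\epsilon N_3/(3D)$, which forces $v=0$.

*(c)* We use Nazarov's inequality [19]. There is an absolute constant $A$ such that every trigonometric polynomial $F$ with at most $n$ terms and every measurable $E\subset[0,1)$ with $|E|\ge1/2$ satisfy
$$\|F\|_{L^2[0,1)}\le e^{An(1-|E|)}\|F\|_{L^2(E)}.$$

Take $\beta=\min\{1/16,\ \log\Lambda/(12As)\}$. The hypothesis on $\Lambda$ gives $\beta\ge1/(16s)$. Output any $s$-sparse $\hat f$ whose transform is within $\Delta_0$ of $z$ at all but $\beta N_3$ frequencies. Then $v$ is $2s$-sparse, and $|\breve v|\le2\Delta_0$ at all but $2\beta N_3$ frequencies.

Put $W=\lceil4/\beta\rceil\le64s$. Dirichlet's simultaneous approximation theorem gives an integer $1\le u\le W^{2s}<N_3$ with the following property: for each $a\in\operatorname{supp}v$, there is an integer $a'\equiv ua\pmod{N_3}$ with $|a'|\le N_3/W$. Since $N_3$ is prime, $u$ is invertible and the $a'$ are distinct. The polynomial $F(x)=\sum_av(a)e^{-2\pi\mathrm ia'x}$ satisfies $F(k/N_3)=\breve v(uk)$ and $\|F\|_{L^2}=\|v\|_2$.

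Let $E=\{|F|\le2\Delta_0\}$. The real trigonometric polynomial $|F|^2-4\Delta_0^2$ has degree at most $2N_3/W$. Either it vanishes identically, so that $|E|=1$, or it has at most $\beta N_3$ zeros. An interval $[k/N_3,(k+1)/N_3)$ lies in $E$ if its left endpoint does and it contains no zero. Hence $|E|\ge1-3\beta$, and
$$\|v\|_2\le2e^{6As\beta}\Delta_0\le C\sqrt\Lambda\sqrt\mu\,(rs)^{3/2}\eta\le\Lambda\eta.\qquad\blacksquare$$

### F. Proof of Theorem 4

Call two tensors *incompatible* if no output is acceptable for both. Suppose that incompatible tensors $\mathcal T^0,\mathcal T^1$ in the class differ only on a set $\Gamma$ of reference points. Run the scheme on both with the same random bits. If it does not visit $\Gamma$, the outputs coincide and one run fails. Thus
$$\Pr_{\mathcal T^0}(\text{the scheme visits }\Gamma)\ge1-2\rho.\tag{7}$$
It suffices to prove the bound separately for the two terms of $\mathcal M(\kappa)$, each capped at $N_1N_2$.

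**The term $\mu rN_2\log(1/\rho)$.** This is a missed-block argument in the style of [20]. Let $\mathcal T^0=0$ and $n=\lceil N_1/(\mu r)\rceil\le2N_1/(\mu r)$, so that $rn\le N_1/2$. Form $\mathcal T^1$ by placing a large multiple of the tube $(1,0,\dots,0)$ on a uniformly random set of $n$ rows in one uniformly random column. Normalized indicators of $r$ disjoint sets of size $n$ show that both tensors lie in $\mathbb T_1(r,\mu,0)$. They are incompatible for all three tasks.

Assume $M\le N_1N_2/8$. In any run on $\mathcal T^0$, at least half of the columns receive $q\le2M/N_2\le N_1/4$ visits. In such a column, the random set is missed with probability at least
$$(1-2q/N_1)^n\ge e^{-4qn/N_1}\ge e^{-16M/(\mu rN_2)}.$$
By (7), $2\rho\ge\frac12e^{-16M/(\mu rN_2)}$. Since $\rho\le1/8$, this gives $M\ge\mu rN_2\log(1/\rho)/48$.

**The term $\kappa rN_1$.** Take a Sylvester–Hadamard matrix of order $r'\in[r,2r)$. Keep $r$ columns and repeat the rows cyclically to form $X\in\{\pm1\}^{N_1\times r}$. Then $X^\top X\succeq r'\lfloor N_1/r'\rfloor I\succeq(N_1/2)I$. Let $X'$ be $X$ with one entry multiplied by $3/4$. In orthonormal bases for the ranges of $X$ and $X'$, every squared row norm is at most
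$$r\big/\big(\sqrt{N_1/2}-1/4\big)^2\le4r/N_1.$$

Suppose that we have disjoint frequency sets $\Sigma_1,\dots,\Sigma_B$ and real tubes $f_b,g_b$ with
$$\breve f_b=0\text{ on }\Sigma_{b'}\ \ (b'\ne b),\qquad\breve g_b=\breve f_b\mathbf 1_{\Sigma_b}.\tag{8}$$
Label $\min\{N_2,rB\}$ columns by distinct pairs $(b,l)$ with $l\le r$. Set $\mathcal T^0(i,(b,l),:)=X_{il}f_b$, and set the other columns to zero. A *neighbor* of $\mathcal T^0$ replaces one of these tubes by $X_{il}(f_b-g_b/4)$.

Every Fourier slice of $\mathcal T^0$ has its columns in the range of $X$. A neighbor differs only at frequencies in $\Sigma_b$, where its columns lie in the range of $X'$. So all these tensors belong to $\mathbb L(r,4)$. If every neighbor is incompatible with $\mathcal T^0$, summing (7) over the neighbors gives
$$M\ge\tfrac34N_1\min\{N_2,rB\}.\tag{9}$$
The value $B=1$ is always available: take $\Sigma_1=\mathbb Z_{N_3}$ and let $f_1=g_1$ be a large multiple of $(1,0,\dots,0)$. We use it whenever a construction below gives $B<1$.

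*(a)* Group the pairs $\{k,-k\}$ into disjoint sets, closing each set as soon as its size exceeds $2\beta N_3$. Each has size at most $2\beta N_3+2\le4\beta N_3$. We obtain $B=\lfloor1/(4\beta)\rfloor\ge1/(8\beta)$ sets. Let $\breve f_b=\breve g_b=(8\Delta+1)\mathbf 1_{\Sigma_b}$, which defines real tubes by symmetry. A neighbor differs from $\mathcal T^0$ by more than $2\Delta$ at more than $2\beta N_3$ frequencies of one tube. It is therefore incompatible, and (9) applies.

*(b)* Put $d=D((2-\epsilon)s)$, $s'=\min\{s,d\}$ and $B=\lfloor(2s'-d-1)/2\rfloor$. Then $2B<d$ and
$$\max\{1,B\}\ge(2s'-d)/4\ge\epsilon d/8.$$
We use tubes supported on the multiples of $N_3/d$, regarded as functions of $t\in\mathbb Z_d$. Let $g_b(t)=\cos(2\pi bt/d)$ and $\Sigma_b=\{k:k\equiv\pm b\bmod d\}$. Then $\breve g_b=\frac d2\mathbf 1_{\Sigma_b}$.

Since $2B\le2s'-d$, we can partition $\mathbb Z_d$ into $I_0=\{0,\dots,2B-1\}$ and sets $I_1,I_2$ of size at least $d-s'$. Set $f_b=0$ on $I_1$ and $f_b=g_b/4$ on $I_2$. Choose its values on $I_0$ so that $\breve f_b(k)=\breve g_b(k)$ for $k=\pm1,\dots,\pm B$. This is a square Vandermonde system with distinct nodes. It is invariant under complex conjugation, so its unique solution is real.

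Now (8) holds. Both $f_b$ and $f_b-g_b/4$ are $s$-sparse, because they vanish on $I_1$ and $I_2$ respectively. Multiplying all tubes by a large constant makes every neighbor incompatible, and (9) applies.

*(c)* Put $\ell=\lceil2\log_2(64\Lambda)\rceil$, $u=\lfloor s/\ell\rfloor$ and $B=\lfloor(u-2)/4\rfloor$. Then $\max\{1,B\}\ge c\kappa$, and we may assume $B\ge1$.

Let $\psi$ be the $\ell$-fold convolution of the uniform distribution on $\{0,\dots,u-1\}$. It is supported on at most $\ell u\le s$ consecutive integers. Write $\Psi(x)=\sum_a\psi(a)e^{-2\pi\mathrm iax}$, and let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. Then
$$|\Psi(x)|=\Big|\frac{\sin\pi ux}{u\sin\pi x}\Big|^\ell\le(2u\langle x\rangle)^{-\ell}.$$
Let $x_b=2b/u$ and $\varphi_b(a)=\psi(a)\cos(2\pi x_ba)$, so that
$$\breve\varphi_b(k)=\tfrac12\big[\Psi(k/N_3-x_b)+\Psi(k/N_3+x_b)\big].$$
Let $\Sigma_b$ consist of the $k$ with $\langle k/N_3-x_b\rangle<1/u$ or $\langle k/N_3+x_b\rangle<1/u$. These sets are symmetric, and they are disjoint because $(2B+1)/u\le1/2$. Define $f_b=g_b$ by $\breve f_b=\breve\varphi_b\mathbf 1_{\Sigma_b}$. Then (8) holds.

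On any shifted grid of spacing $1/N_3$ in $\mathbb R/\mathbb Z$,
$$\frac1{N_3}\sum_{\langle x\rangle\ge1/u}|\Psi(x)|^2\le2\cdot4^{-\ell}\Big(\frac1{N_3}+\int_{1/u}^\infty\frac{dx}{(ux)^2}\Big)\le\frac{4^{1-\ell}}u.$$
By (1) and the triangle inequality, $\|\varphi_b-f_b\|_2\le\eta_0:=2^{1-\ell}u^{-1/2}$. Replacing $f_b$ and $g_b$ by $\varphi_b$ in $\mathcal T^0$ and its neighbors therefore gives tensors in $\mathbb T_s(r,4,\eta_0)$.

Finally, $\langle2x_b\rangle\ge1/u$, so
$$\Big|\sum_a\varphi_b(a)e^{-2\pi\mathrm iax_b}\Big|=\tfrac12|1+\Psi(2x_b)|\ge\tfrac14.$$
Cauchy–Schwarz gives $\|\varphi_b\|_2\ge1/(4\sqrt{\ell u})$. Each neighbor thus differs from $\mathcal T^0$ in one tube by at least $1/(16\sqrt{\ell u})$. This exceeds $2\Lambda\eta_0$, because $2^\ell/\sqrt\ell>2^{\ell/2}\ge64\Lambda$. After scaling all tensors by $\eta/\eta_0$, every neighbor is incompatible with $\mathcal T^0$, and summing (7) again gives (9). $\blacksquare$
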